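\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,enumitem}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\F}{\mathbb{F}_p}
\newcommand{\Ru}{R_{\mathrm{up}}}
\newcommand{\Rd}{R_{\mathrm{down}}}
\newcommand{\ours}{\texttt{OverlayAgg}}
\newcommand{\byz}{\texttt{ByzSecAgg}}
\newcommand{\w}{\mathbf{w}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\im}{im}

\begin{document}
\title{\ours: Pairwise Distances from One Round of Secret Sharing with Optimal Download and Square-Root Upload}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Distance-based defenses for secure aggregation need all pairwise distances between $N$ updates of length $L$, each secret-shared separately by its owner. In \byz, the users exchange messages once and upload $O(L)$ symbols of shares each, but the server downloads order $N^3$ symbols to learn order $N^2$ numbers. We ask what it costs to remove this overhead without a further round. Known batching methods divide the download by $B$ only by raising the upload to order $BL$, and we prove that no linear scheme does better if all users share in the same way. We then present \ours, which divides the download by $B$ with upload $B^{1/2+o(1)}L$. It is perfectly private and tolerates as many colluding, dropped and Byzantine users as \byz. With upload $N^{1/2+o(1)}L$, it reaches the least download of any linear scheme, including the leading constant. The exponent $1/2$ is optimal among linear schemes that decode the responses symbol by symbol. If each user is compared with only $N^{o(1)}$ others, upload and download are both within a factor $N^{o(1)}$ of optimal. The main tool is a polynomial identity that superimposes $S^{1-o(1)}$ separately encoded inner products, each of length $S^{1-o(1)}$, on the same $S$ slots of a packed secret sharing.
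\end{abstract}

\section{Introduction}
\IEEEPARstart{S}{ecure} aggregation lets a server add up the local updates of $N$ users without seeing any one of them \cite{bonawitz}. Hiding the updates also hides poisoned ones. A standard remedy is to reveal their pairwise distances, so that an outlier rule such as multi-Krum \cite{krum} can choose which updates to add. \texttt{BREA} \cite{brea} computes these distances from Shamir shares. \byz\ \cite{byz} cuts each update of length $L$ into $K$ blocks and shares it twice with ramp codes, which lowers the upload of a user from $NL$ to $2NL/K$ symbols. Both protocols are \emph{one-shot}: the users send each other a single round of messages and then answer the server.

The saving in \byz\ does not extend to the server. With $T$ colluding and $A$ Byzantine users, each distance is decoded from a Reed--Solomon word of its own, and the server receives $(T+A+K-\frac12)N(N-1)$ symbols for this purpose. In the setting evaluated in \cite{byz}, with $N=1000$ and $T=A=100$, this is more than $2\cdot10^8$ symbols for fewer than $5\cdot10^5$ distances. It is about ten times the length of the ResNet34 update considered there. This leads to our question: \emph{how much must each user upload in a one-shot scheme if every response symbol is to serve $B$ distances instead of one?}

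Coded computing has several ways to batch products. Packed secret sharing \cite{fy}, Lagrange coding \cite{lcc} and cross subspace alignment \cite{csa} have constant upload and download overhead when one source holds the whole batch and encodes across it. Work on upload--download tradeoffs for secure matrix multiplication \cite{kakar}, and on Gram matrices \cite{gram}, also lets a source encode a whole matrix. Here every vector has a different owner. An owner can shorten its shares only by coding across its own $K$ blocks, as in MatDot and entangled polynomial codes \cite{matdot,ep}. The closest earlier construction, \texttt{GCSA-NA} \cite{gcsa}, combines the two kinds of coding. With separately encoded vectors, it needs more than $KB$ workers to serve $B$ inner products per response symbol, so one sharing costs more than $BL$ symbols. The optimal download rate of linear homomorphic secret sharing is determined in \cite{fikw}, with no restriction on the share size. Finally, the users can reshare their products in a second round, as in \cite{rflpa}. This avoids the difficulty, but leaves the one-shot model.

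The constraint $KB\le N$ has a simple origin. A polynomial evaluated by $N$ users has at most $N$ slots, an inner product in $K$ blocks occupies $K$ of them, and different inner products are kept apart. We show that they need not be kept apart: $K$ and $B$ can both be $N^{1-o(1)}$. The resulting scheme, \ours, works as follows.
\begin{itemize}[leftmargin=*]
\item Each pair of users receives a label, which specifies a point of $\F^r$ called its center.
\item A user regards its $K$ blocks as the coefficients of a homogeneous polynomial about that center, and shares the values of this polynomial on a fixed grid. A second sharing uses the dual encoding.
\item Each user multiplies shares and adds up the products of $B$ pairs with different labels into one symbol.
\item The server separates these pairs by weighting the grid with a polynomial that vanishes at all centers but one.
\end{itemize}
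All pairs can be labeled so that each user meets only $O(\sqrt B)$ labels, and this gives the upload $B^{1/2+o(1)}L$.

Table~\ref{tab} compares the loads. At the smallest possible download, the upload falls from $\Omega(NL)$ to $N^{1/2+o(1)}L$. Our lower bounds show that any such gain requires different users to share with different codes, and that the exponent $1/2$ cannot be improved by a linear scheme that decodes symbol by symbol. The gains are asymptotic, and we do not claim that they are realized at $N=1000$.

\begin{table*}[t]
\centering
\caption{One-shot computation of all pairwise distances when $T+A=\Theta(N)$ and $J=N-D-2A-2T=\Theta(N)$, where $D$ bounds the dropouts. Here $B\le J$, and upload terms that do not grow with $L$ are omitted.}\label{tab}
\begin{tabular}{||l|c c||}
\hline
Approach & Upload per user & Download for the distances\\
\hline\hline
\texttt{BREA} \cite{brea} & $\Theta(NL)$ & $\Theta(N^3)$\\
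\byz\ \cite{byz}, $K=\Theta(N)$ & $\Theta(L)$ & $\Theta(N^3)$\\
\texttt{GCSA-NA} \cite{gcsa}, vectors encoded separately & $\Omega(BL)$ & $\Theta(N^3/B)$\\
\hline
\ours\ (Theorem~\ref{thm:all}) & $B^{1/2+o(1)}L$ & $\Theta(N^3/B)$\\
\ours, $B=J$ & $N^{1/2+o(1)}L$ & $(1+o(1))\frac{N-D}{J}\binom N2$\\
\hline
Any linear scheme (Theorem~\ref{thm:conv}) & --- & at least $\frac{N-D}{J}\binom N2$\\
Any linear scheme with a common encoder & $\Omega(BL)$ & $\Theta(N^3/B)$\\
Any linear scheme decoded symbol by symbol & $\Omega(\sqrt B L)$ & $\Theta(N^3/B)$\\
\hline
\end{tabular}
\end{table*}

\noindent\textbf{Notation.} We write $[n]=\{1,\dots,n\}$ and $[a:b]=\{a,\dots,b\}$. The symbol $|\cdot|$ denotes the size of a set, the length of a message, or the sum of the entries of an exponent vector. We write $\langle\mathbf x,\mathbf y\rangle=\mathbf x^\top\mathbf y$, and $\mathbf e_m$ is a standard basis vector. Throughout, $\eta(B)$ denotes a factor of the form
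\[
\eta(B)=\exp\!\big(O(\sqrt{\ln B\,\ln\ln B})\big)=B^{o(1)},
\]
with an absolute implied constant.

\section{Problem formulation}
There are a server and $N\ge2$ users. User $i$ holds $\w_i\in\F^L$, where $p\ge2N$ is prime. For a nonempty set $\mathcal P$ of $P$ unordered pairs of users, the server wants
\[
d_{ij}=\langle\w_i-\w_j,\w_i-\w_j\rangle,\qquad\{i,j\}\in\mathcal P .
\]
For quantized updates and $p$ as large as in \cite{byz}, these are the squared Euclidean distances. Multi-Krum uses all $P=\binom N2$ pairs.

A one-shot scheme has two phases. In the \emph{sharing phase}, user $i$ draws a private uniform vector $\mathbf z_i$ over $\F$ and sends each user $n$ a message $\mathbf M_{i\to n}$ computed from $(\w_i,\mathbf z_i)$. In the \emph{response phase}, user $n$ sends the server a vector $\mathbf X_n\in\F^E$, computed from $(\w_n,\mathbf z_n)$ and the messages it has received.

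\subsection{Threat Model}
Up to $D$ users give no response, and up to $A$ Byzantine users give arbitrary responses. Up to $T$ users collude with each other and possibly with the server. A Byzantine user who discloses what it holds counts among these $T$. A user who is silent already in the sharing phase counts among the $D$, and is treated by everyone as having $\w_i=0$ and $\mathbf z_i=0$. We assume
\[
J\triangleq N-D-2A-2T\ge1,
\]
which is the condition under which \byz\ can decode distances.

A Byzantine user may choose $\w_i$ and $\mathbf z_i$ freely, but we assume that its messages are the ones prescribed for that choice. In \cite{byz}, a separate layer of homomorphic commitments serves this purpose. That layer checks that each share is a given public linear combination of data and noise blocks, and our shares have this form too. We neither analyze the layer nor count its cost.

\subsection{The Goals}
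\noindent\textbf{1. Correctness:} The server recovers every requested distance without error.

\noindent\textbf{2. Privacy:} Let $\mathcal T$ be the colluding set. Let $\mathcal H$ consist of the users that are not colluding, not Byzantine, and not silent in the sharing phase. Fix $(\w_i,\mathbf z_i)$ for $i\notin\mathcal H$. Then
\begin{itemize}[leftmargin=*]
\item the distribution of the messages received by $\mathcal T$ does not depend on $(\w_i)_{i\in\mathcal H}$;
\item the joint distribution of these messages and all $N$ correct responses depends on $(\w_i)_{i\in\mathcal H}$ only through the requested distances.
\end{itemize}
The word ``scheme'' below includes both requirements.

\begin{definition}[Loads]
The upload and the download are
\[
\Ru=\frac1N\sum_{i}\sum_{n\ne i}|\mathbf M_{i\to n}|,\qquad \Rd=(N-D)E .
\]
The factor $N-D$ is the number of responses for which the server waits.
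\end{definition}

Our lower bounds concern the following class.

\begin{definition}[Linear scheme]\label{def:lin}
A scheme is \emph{linear} if each $\mathbf M_{i\to n}$ is linear in $(\w_i,\mathbf z_i)$, each response symbol is a polynomial of total degree less than $p$ in what its sender holds, and for some set $\mathcal R$ of $N-D-2A$ users there are matrices $\Psi_n\in\F^{P\times E}$ such that the correct responses satisfy
\begin{equation}\label{eq:dec}
(d_{ij})_{\{i,j\}\in\mathcal P}=\sum_{n\in\mathcal R}\Psi_n\mathbf X_n .
\end{equation}
We distinguish two further properties.
\begin{itemize}[leftmargin=*]
\item The scheme has \emph{block length $\beta$} if the responses can be cut into $E/\beta$ blocks of $\beta$ symbols and decoded as follows. One matrix, the same for every $h$, is applied to the $h$-th blocks of the users in $\mathcal R$. Each requested distance occurs exactly once among the outputs, and every other output is identically zero. For $\beta=1$ we say that the scheme is \emph{decoded symbol by symbol}.
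\item The scheme \emph{uses $\theta$ encoders} if all messages have the same length and the users fall into $\theta$ classes such that, when $\mathbf z_i=0$, the map $\w_i\mapsto\mathbf M_{i\to n}$ depends only on $n$ and the class of $i$.
\end{itemize}
\end{definition}

\texttt{BREA} and \byz\ are linear, with $\beta=\theta=1$.

\section{Preliminaries}
We use two standard facts about polynomials.

\emph{Packed sharing \cite{fy}.} Let $\gamma_1,\dots,\gamma_S,\alpha_1,\dots,\alpha_N$ be distinct elements of $\F$. Choose a vector polynomial $\mathbf F$ of degree less than $S+T$ uniformly, subject to prescribed values at the \emph{slots} $\gamma_v$. By interpolation, any $T$ of the values $\mathbf F(\alpha_n)$ are jointly uniform, whatever the prescribed values are. Moreover, $\mathbf F$ can be generated as a linear function of the prescribed values and $T$ uniform vectors.

\emph{Reed--Solomon decoding.} Put $\nu=N-D-2A=J+2T$. A polynomial of degree less than $\nu$ can be recovered from its values at $\alpha_1,\dots,\alpha_N$ if at most $D$ are missing and at most $A$ are wrong.

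\section{The Proposed Scheme}
We first solve a problem without privacy or faults, and then place its solution in the slots of a packed sharing.

\subsection{Superimposing Inner Products}
\begin{definition}[Overlay]
An \emph{$(S,K,C)$-overlay} consists of matrices $G_m,H_m\in\F^{S\times K}$ and vectors $\mathbf f_m\in\F^S$, for $m\in[C]$, such that
\begin{equation}\label{eq:ov}
H_m^\top\diag(\mathbf f_{m'})\,G_m=\begin{cases}I_K,&m'=m,\\0,&m'\ne m.\end{cases}
\end{equation}
\end{definition}

To see the purpose of \eqref{eq:ov}, take $\mathbf x_m,\mathbf y_m\in\F^K$ and add up the $C$ entrywise products of $G_m\mathbf x_m$ and $H_m\mathbf y_m$. The result is one vector $\mathbf s\in\F^S$, and $\langle\mathbf f_m,\mathbf s\rangle=\langle\mathbf x_m,\mathbf y_m\rangle$ for every $m$. Giving each $m$ its own $K$ slots yields an overlay with $KC=S$. This is not the limit.

\begin{example}\label{ex}
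There is a $(5,2,3)$-overlay. Take five points $\mathbf v$ on the parabola $\xi_2=\xi_1^2$, and three non-collinear centers $\mathbf c_1,\mathbf c_2,\mathbf c_3$ off it, say $(0,1),(1,0),(0,-1)$. A polynomial of degree at most two that vanishes at the five points is a multiple of $\xi_2-\xi_1^2$. Hence a polynomial of degree at most two that vanishes at $\mathbf c_m$ is determined by its five values. Let $H_m^\top$ map these values to its gradient at $\mathbf c_m$, and let $G_m$ have rows $\mathbf v-\mathbf c_m$. Let $\mathbf f_m$ list the values of the affine function $f_m$ that equals $1$ at $\mathbf c_m$ and $0$ at the other centers. The gradient of $f_{m'}(\bm\xi)\langle\mathbf x,\bm\xi-\mathbf c_m\rangle$ at $\mathbf c_m$ is $f_{m'}(\mathbf c_m)\mathbf x$, which proves \eqref{eq:ov}.
\end{example}

The same idea works with more variables and higher degree.

\begin{lemma}\label{lem:ov}
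Let $r,b,u,k$ be positive integers with $b+u-1\le p$. There is an $(S,K,C)$-overlay with
\[
S=k(b+u-1)^r,\qquad K\ge\frac{k\,u^{r-1}}{r},\qquad C=b^r .
\]
\end{lemma}
\begin{proof}
First let $k=1$. Index the slots by the grid $\Omega=[0:b+u-2]^r\subseteq\F^r$, and the instances by the centers $\mathbf c\in[0:b-1]^r$. Let $\mathcal Q$ be the space of polynomials in $\bm\xi=(\xi_1,\dots,\xi_r)$ of degree at most $b+u-2$ in each variable. Evaluation on $\Omega$ is a bijection from $\mathcal Q$ to $\F^\Omega$.

On the $u^r$ exponent vectors $\mathbf a\in[0:u-1]^r$, the sum $|\mathbf a|$ takes at most $ru$ values. So there is a set $\mathcal A$ of $K\ge u^{r-1}/r$ exponent vectors with the same sum. Write $(\bm\xi-\mathbf c)^{\mathbf a}=\prod_{l}(\xi_l-c_l)^{a_l}$, and define the following.
\begin{itemize}[leftmargin=*]
\item Column $\mathbf a\in\mathcal A$ of $G_{\mathbf c}$ lists the values of $(\bm\xi-\mathbf c)^{\mathbf a}$ on $\Omega$.
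\item Column $\mathbf a'\in\mathcal A$ of $H_{\mathbf c}$ is the linear functional that maps the values of $q\in\mathcal Q$ on $\Omega$ to the coefficient of $(\bm\xi-\mathbf c)^{\mathbf a'}$ in the expansion of $q$ about $\mathbf c$.
\item $\mathbf f_{\mathbf c}$ lists the values on $\Omega$ of the Lagrange polynomial $f_{\mathbf c}$, of degree less than $b$ in each variable, that equals $1$ at $\mathbf c$ and $0$ at the other centers.
\end{itemize}
The product $f_{\mathbf c'}(\bm\xi)(\bm\xi-\mathbf c)^{\mathbf a}$ lies in $\mathcal Q$. Therefore entry $(\mathbf a',\mathbf a)$ of $H_{\mathbf c}^\top\diag(\mathbf f_{\mathbf c'})G_{\mathbf c}$ is its coefficient of $(\bm\xi-\mathbf c)^{\mathbf a'}$. Expanding $f_{\mathbf c'}$ about $\mathbf c$ shows that the product equals $f_{\mathbf c'}(\mathbf c)(\bm\xi-\mathbf c)^{\mathbf a}$ plus terms of total degree greater than $|\mathbf a|$. Since $|\mathbf a'|=|\mathbf a|$, the coefficient is $f_{\mathbf c'}(\mathbf c)$ if $\mathbf a'=\mathbf a$, and zero otherwise. This proves \eqref{eq:ov}.

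For general $k$, use block-diagonal matrices with $k$ copies of $G_{\mathbf c}$ and of $H_{\mathbf c}$, and repeat $\mathbf f_{\mathbf c}$ $k$ times.
\end{proof}

For example, $k=1$ and $u=b=2^r$ give $C\ge S/2^r$ and $K\ge S/(r4^r)$, with $S\ge2^{r^2}$. Both are $S^{1-o(1)}$ as $r\to\infty$.

\begin{remark}
Overlays are related to locally decodable codes. Suppose that each of the $C$ message symbols of a linear code of length $S$ has $K$ disjoint recovery sets, as in the PIR codes of \cite{pir}. Then the rows of the generator matrix, the indicator vectors of the recovery sets, and the recovery coefficients form an overlay. Codes of high rate and subpolynomial locality \cite{kmrs} suggested the construction, and their locality has the same form as $\eta$. Those codes are built in small characteristic, whereas distances call for a large prime. Lemma~\ref{lem:ov} needs no recovery sets and works in any characteristic. Reading a single inner product off a polynomial product is the idea of MatDot codes \cite{matdot}, which have multivariate versions \cite{fm}. The new step is to give each instance its own center on a common grid.
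\end{remark}

\subsection{Steps of the Scheme}
Fix an $(S,K,C)$-overlay and an integer $\ell\ge1$ with
\begin{equation}\label{eq:budget}
(\ell+1)S\le J+1 .
\end{equation}
Choose distinct field elements $\alpha_n$, $n\in[N]$, and $\gamma_{g,v}$, $g\in[\ell]$, $v\in[S]$. This is possible because $N+\ell S\le2N\le p$. The slots thus form $\ell$ groups. Following cross subspace alignment \cite{csa}, we separate the groups with the weights
\[
\rho_g(x)=\prod_{g'\ne g}\ \prod_{v\in[S]}(x-\gamma_{g',v}).
\]
A \emph{label} is a pair $\lambda=(g,m)\in[\ell]\times[C]$. For a polynomial $Q$, put
\begin{equation}\label{eq:phi}
\varphi_{(g,m)}(Q)=\sum_{v\in[S]}\mathbf f_m[v]\,\frac{Q(\gamma_{g,v})}{\rho_g(\gamma_{g,v})} .
\end{equation}
Let $\mathcal N$ be the space of polynomials of degree less than $\nu$ on which every $\varphi_\lambda$ vanishes.

\begin{enumerate}[wide, labelindent=0pt]
\item {\bf Labeling the Pairs:} Each pair in $\mathcal P$ is given a public label, so that no label is used more than $E$ times. The pairs are divided into batches $\mathcal B_1,\dots,\mathcal B_E$, each containing at most one pair of each label. A user \emph{meets} the labels of the pairs that contain it.

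\item {\bf Sharing the Updates:} User $i$ pads $\w_i$ with zeros and cuts it into blocks $\w_{i,1},\dots,\w_{i,K}$ of length $\lceil L/K\rceil$. For each label $\lambda=(g,m)$ that it meets, it draws independent vector polynomials $\mathbf F_{i,\lambda}$ and $\tilde{\mathbf F}_{i,\lambda}$ of degree less than $S+T$. They are uniform subject to
\begin{align*}
\mathbf F_{i,\lambda}(\gamma_{g,v})&=\textstyle\sum_{k}G_m[v,k]\,\w_{i,k},\\
\tilde{\mathbf F}_{i,\lambda}(\gamma_{g,v})&=\textstyle\sum_{k}H_m[v,k]\,\w_{i,k},
\end{align*}
for all $v\in[S]$. It sends their values at $\alpha_n$ to user $n$. These two sharings play the role of the forward and reversed sharings of \cite{byz}.

\item {\bf Sharing the Masks:} In the same message, user $i$ sends the values at $\alpha_n$ of independent uniform polynomials $Z_{i,s}\in\mathcal N$, for $s\in[\lceil E/J\rceil]$. Write each $h\in[E]$ as $h=(s-1)J+k+1$ with $k\in[0:J-1]$, and put
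\begin{equation}\label{eq:mask}
Z^{(h)}=\sum_{i\in[N]}\alpha_i^{\,k}Z_{i,s}\in\mathcal N .
\end{equation}
Masks of this kind appear in \cite{gcsa,byz}. The Vandermonde extraction in \eqref{eq:mask} is from \cite{dn}.

\item {\bf Responding:} For a pair $\{i,j\}$ with label $\lambda=(g,m)$, define
\[
Y_{ij}=\rho_g\cdot\big\langle\mathbf F_{i,\lambda}-\mathbf F_{j,\lambda},\ \tilde{\mathbf F}_{i,\lambda}-\tilde{\mathbf F}_{j,\lambda}\big\rangle .
\]
For each batch, define
\[
Q_h=Z^{(h)}+\sum_{\{i,j\}\in\mathcal B_h}Y_{ij}.
\]
User $n$ computes $\mathbf X_n=(Q_h(\alpha_n))_{h\in[E]}$ from its shares and sends it to the server.

\item {\bf Recovering the Distances:} The server finds each $Q_h$ by Reed--Solomon decoding. For the pair in $\mathcal B_h$ with label $\lambda$, it outputs $\varphi_\lambda(Q_h)$.
\end{enumerate}

\begin{remark}\label{rem:agg}
Selection and aggregation proceed as in \cite{byz}. Each user includes in Step~2 an ordinary ramp sharing of $\w_i$ in $J+T$ blocks. Once the server announces the selected users, each user returns the sum of their shares. This adds at most $N\lceil L/(J+T)\rceil$ symbols to the load of each user and of the server, which is $O(L+N)$ when $J=\Theta(N)$. The selection rule sees the same distances as in \byz, so the aggregate is the same.
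\end{remark}

\section{Analysis of the Proposed Scheme}
\subsection{Main Results}
\begin{theorem}[All pairs]\label{thm:all}
Let $0<\varepsilon\le\frac12$, and let $r,t$ be positive integers with $t(t+1)/2\le(1-\varepsilon)J$. Then \ours\ gives a linear scheme for all pairs, decoded symbol by symbol and using $t$ encoders, with $E=\lceil N/t\rceil^2$ and
\begin{equation}\label{eq:main}
\Ru\le4\Big(\frac{6r}{\varepsilon}\Big)^{r}t^{1+2/r}\,\frac NJ\,L+N\Big(2t+\Big\lceil\frac EJ\Big\rceil\Big).
\end{equation}
In particular, as $B\to\infty$ with $B\le J$, it achieves $E=(1+o(1))P/B$ and
\[
\Ru\le\eta(B)\sqrt B\,\frac NJ\,L+O\Big(N\sqrt B+\frac{N^3}{BJ}\Big).
\]
\end{theorem}

\begin{theorem}[Few pairs per user]\label{thm:sparse}
Suppose that each user belongs to at most $\Delta$ pairs of $\mathcal P$. As $J\to\infty$, \ours\ achieves $E\le(1+o(1))P/J+1$ and
\[
\Ru\le\eta(J)\,\Delta\,\frac NJ\,L+O\Big(N\Delta+\frac{NP}{J^2}\Big).
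\]
\end{theorem}

\begin{theorem}[Lower bounds]\label{thm:conv}
Consider a linear scheme, and put $B=P/E$.
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item $B\le J$.
\item If all pairs are requested and the block length is $\beta$, then
\[
\Ru\ge\Big(\sqrt{(1-\tfrac1N)B/\beta}-1\Big)L .
\]
\item If all pairs are requested and the scheme uses $\theta$ encoders, then
\[
\Ru\ge\Big(1-\frac1N\Big)\frac{BL}{\theta+1}.
\]
\end{enumerate}
\end{theorem}

Part (a) adapts the download bound of \cite{fikw} to workers who also own inputs. Theorems~\ref{thm:all} and~\ref{thm:conv} together answer our question for symbol-by-symbol decoding.

\begin{corollary}\label{cor}
Let $J=\Theta(N)$, $L\ge N^2$, $B\le J$ and $B\to\infty$. Among linear schemes for all pairs that are decoded symbol by symbol and have $E=(1+o(1))P/B$, the least upload is $B^{1/2+o(1)}L$. At $B=J$, the download of \ours\ is within a factor $1+o(1)$ of that of the best linear scheme.
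\end{corollary}

\begin{remark}
Theorem~\ref{thm:sparse} is nearly optimal even among nonlinear schemes. Suppose that $D\ge1$ and that every user belongs to some pair. A user $i$ may drop out after sharing, so its messages must determine $d_{ij}$ for every value of $\w_j$. Hence they determine $\w_i$, and $\Ru\ge L$. Also $\Rd=(N-D)E\ge J$. For $J=\Theta(N)$, $\Delta=N^{o(1)}$ and $L\ge N$, Theorem~\ref{thm:sparse} meets both bounds within a factor $N^{o(1)}$.
\end{remark}

\subsection{Correctness and Privacy}
\begin{proposition}\label{prop}
Under \eqref{eq:budget}, Steps 1--5 form a linear scheme that is decoded symbol by symbol. If each user meets at most $\Delta$ labels, then each message has at most $2\Delta\lceil L/K\rceil+\lceil E/J\rceil$ symbols.
\end{proposition}
\begin{proof}
The message length is immediate from Steps 2 and 3.

\noindent\textbf{1) Correctness:} By \eqref{eq:budget},
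\[
\deg Y_{ij}\le(\ell-1)S+2(S+T-1)\le J+2T-1<\nu .
\]
So $\deg Q_h<\nu$, and the server recovers $Q_h$.

Let $\{i,j\}$ have label $(g,m)$, and put $\bm\delta_k=\w_{i,k}-\w_{j,k}$. If $g'\ne g$, then $\rho_g$ vanishes on the slots of group $g'$, so $\varphi_{(g',m')}(Y_{ij})=0$. For $g'=g$,
\begin{align*}
\varphi_{(g,m')}(Y_{ij})
&=\sum_v\mathbf f_{m'}[v]\sum_{k,k'}G_m[v,k]H_m[v,k']\langle\bm\delta_k,\bm\delta_{k'}\rangle\\
&=\sum_{k,k'}\big(H_m^\top\diag(\mathbf f_{m'})G_m\big)[k',k]\,\langle\bm\delta_k,\bm\delta_{k'}\rangle .
\end{align*}
By \eqref{eq:ov}, this is $d_{ij}$ if $m'=m$, and zero otherwise. Every $\varphi_\lambda$ vanishes on $Z^{(h)}$. Hence $\varphi_\lambda(Q_h)$ is the distance of the pair with label $\lambda$ in $\mathcal B_h$, or zero if there is no such pair.

The messages are linear and the responses are quadratic. Interpolating from any fixed $\nu$ users and applying the functionals \eqref{eq:phi} is one linear map, the same for every $h$. So the scheme is linear with block length one.

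\noindent\textbf{2) Privacy:} For $i\in\mathcal H$, the shares of $\mathbf F_{i,\lambda}$ and $\tilde{\mathbf F}_{i,\lambda}$ seen by $\mathcal T$ are independent and uniform. The mask shares do not involve the updates, and the messages from outside $\mathcal H$ are fixed. This proves the first requirement.

For the second, condition on all polynomials $\mathbf F_{i,\lambda}$ and $\tilde{\mathbf F}_{i,\lambda}$, and on the mask shares received by $\mathcal T$. Let
\[
\mathcal N_0=\{Z\in\mathcal N:\ Z(\alpha_n)=0\text{ for all }n\in\mathcal T\}.
\]
The polynomials $Z_{i,s}$ with $i\in\mathcal H$ remain independent, and each is uniform on a coset of $\mathcal N_0$. We have $|\mathcal H|\ge N-D-A-T\ge J$, so the matrix $(\alpha_i^k)$, with $k\in[0:J-1]$ and $i\in\mathcal H$, has rank $J$. By \eqref{eq:mask}, the masks $Z^{(h)}$ are therefore independent, each uniform on a coset of $\mathcal N_0$. The same then holds for the polynomials $Q_h$.

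Among polynomials of degree less than $\nu$, a coset of $\mathcal N_0$ is determined by the values of all $\varphi_\lambda$ and the values at $\alpha_n$ for $n\in\mathcal T$. For $Q_h$, the former are requested distances or zeros. The latter are computed from what $\mathcal T$ holds. Thus the conditional distribution of all responses is a function of the view of $\mathcal T$ and the distances. Together with the first requirement, this proves the second.
\end{proof}

\subsection{Communication Loads in \ours}
We now choose the overlay. The next lemma shows that the number of labels can approach $J$ while $K$ remains $J^{1-o(1)}$.

\begin{lemma}\label{lem:par}
Let $0<\varepsilon\le\frac12$, and let $r,\Lambda$ be positive integers with $\Lambda\le(1-\varepsilon)J$. There are an integer $\ell$ and an $(S,K,C)$-overlay such that $\ell C\ge\Lambda$, $(\ell+1)S\le J$, and
\[
J/K\le2(6r/\varepsilon)^r\Lambda^{1/r}.
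\]
\end{lemma}
\begin{proof}
Put $\delta=\varepsilon/3$. Suppose first that $\delta\Lambda<1$. Take $\ell=\Lambda$, $C=1$ and $S=K=\lfloor J/(\Lambda+1)\rfloor$, with $G_1=H_1=I_K$ and $\mathbf f_1$ the all-ones vector. Since $\Lambda+1\le J$, we have $K\ge J/(4\Lambda)$. So $J/K<12/\varepsilon$, as required.

Now suppose that $\delta\Lambda\ge1$, and set
\[
b=\big\lfloor(\delta\Lambda)^{1/r}\big\rfloor,\qquad u=\lceil\delta b/r\rceil,\qquad\ell=\lceil\Lambda/b^r\rceil .
\]
Let $S_0=(b+u-1)^r$. Then $S_0\le(1+\delta/r)^rb^r\le\exp(\delta)\,b^r$. Also $(\ell+1)b^r\le\Lambda+2b^r\le(1+2\delta)\Lambda$. Hence
\[
(\ell+1)S_0\le\exp(\varepsilon)\Lambda\le J .
\]
In particular $b+u-1\le p$. Apply Lemma~\ref{lem:ov} with
\[
k=\Big\lfloor\frac{J}{(\ell+1)S_0}\Big\rfloor\ge\frac{J}{2\exp(\varepsilon)\Lambda}\ge\frac{J}{4\Lambda}.
\]
Then $\ell C\ge\Lambda$ and $(\ell+1)S\le J$. Finally, $u\ge\frac{\delta}{2r}(\delta\Lambda)^{1/r}$, so
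\[
K\ge\frac{J}{4\Lambda r}\Big(\frac{\delta}{2r}\Big)^{r-1}(\delta\Lambda)^{1-1/r}\ge\frac{J}{2\Lambda^{1/r}}\Big(\frac{\delta}{2r}\Big)^r .\qedhere
\]
\end{proof}

Consider any labeling with $\Lambda\le(1-\varepsilon)J$ labels, each used at most $E$ times, in which each user meets at most $\Delta$ labels. Proposition~\ref{prop} and Lemma~\ref{lem:par} give
\begin{equation}\label{eq:gen}
\Ru\le4\Big(\frac{6r}\varepsilon\Big)^r\Lambda^{1/r}\Delta\,\frac NJ\,L+N\Big(2\Delta+\Big\lceil\frac EJ\Big\rceil\Big).
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:all}]
We use the tiling familiar from parallel matrix multiplication \cite{itt}. Divide the users into $t$ classes of size at most $\lceil N/t\rceil$. Label each pair by the unordered pair of classes of its members. There are $\Lambda=t(t+1)/2\le t^2$ labels, each used at most $\lceil N/t\rceil^2$ times. Let every user share for all $t$ labels that involve its class, so that there are $t$ encoders. Now \eqref{eq:gen} with $\Delta=t$ gives \eqref{eq:main}.

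For the asymptotic statement, take
\[
\varepsilon=\frac1{\ln B},\qquad r=\Big\lceil\sqrt{\ln B/\ln\ln B}\,\Big\rceil,
\]
and the largest $t$ with $t(t+1)/2\le(1-\varepsilon)B$. Then $t^2=(2-o(1))B$ and $t\le\sqrt{2N}$. Hence $E=(1+o(1))N^2/(2B)=(1+o(1))P/B$. Both $r\ln(6r/\varepsilon)$ and $(2/r)\ln t$ are $O(\sqrt{\ln B\ln\ln B})$, which gives the bound on $\Ru$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sparse}]
Choose $\varepsilon$ and $r$ as above with $B=J$, and put $\Lambda=\lfloor(1-\varepsilon)J\rfloor$. Assign the labels to the pairs cyclically. Each label is used at most $E=\lceil P/\Lambda\rceil$ times, and each user meets at most $\Delta$ labels. Apply \eqref{eq:gen}.
\end{proof}

\begin{remark}
The two theorems need only $p\ge2N$, regardless of the size of the overlay. In Step~4 each user computes $P$ inner products of length $\lceil L/K\rceil$, as in \byz, and here $K\ge J/\eta(B)$. The server decodes $E$ Reed--Solomon words instead of $P$.
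\end{remark}

\subsection{Proof of the Lower Bounds}
Both sides of \eqref{eq:dec} are polynomials of total degree less than $p$ in the updates and the randomness, and they agree as functions. So they agree as polynomials, and we may compare coefficients after any linear substitution. Put $\Psi_n=0$ for $n\notin\mathcal R$.

\begin{proof}[Proof of Theorem~\ref{thm:conv}]
\textbf{(a)} Fix a set $\mathcal T_0\subseteq\mathcal R$ of $2T$ users and a requested pair $\{i,j\}$. Split $\mathcal T_0$ into sets $\mathcal T_1,\mathcal T_2$ of size $T$ with $i\notin\mathcal T_1$ and $j\notin\mathcal T_2$.

When $\w_i=0$ and $\mathbf z_i=0$, all messages from $i$ to $\mathcal T_1$ are zero. By privacy, they are also zero for $\w_i=\mathbf e_1$ and some randomness $\mathbf z$. Choose $\mathbf z'$ in the same way for $j$ and $\mathcal T_2$. Substitute
\[
(\w_i,\mathbf z_i)=\sigma(\mathbf e_1,\mathbf z),\qquad(\w_j,\mathbf z_j)=\tau(\mathbf e_1,\mathbf z'),
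\]
with indeterminates $\sigma,\tau$, and set all other updates and randomness to zero.

The responses of $\mathcal T_1$ do not involve $\sigma$, and those of $\mathcal T_2$ do not involve $\tau$. The coefficient of $\sigma\tau$ on the left of \eqref{eq:dec} is $-2\mathbf e_{ij}$. Since $p$ is odd,
\[
\mathbf e_{ij}\in\sum_{n\in\mathcal R\setminus\mathcal T_0}\im\Psi_n .
\]
The space on the right does not depend on the pair, and its dimension is at most $JE$. Hence $P\le JE$.

\medskip
For (b) and (c), set all randomness to zero. Let $V_{i,n}$ be the space of linear forms in $\w_i$ spanned by the symbols that user $n$ holds. Then $\dim V_{i,i}=L$, and $\dim V_{i,n}\le|\mathbf M_{i\to n}|$ for $n\ne i$. Let $\mathbf b_{n,ij}(\w_i,\w_j)$ be the part of $\mathbf X_n$ that is linear in $\w_i$, linear in $\w_j$, and free of the other updates. As a vector of bilinear forms,
\[
\mathbf b_{n,ij}\in\F^E\otimes V_{i,n}\otimes V_{j,n}.
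\]
The corresponding part of $d_{ij}$ is $-2\langle\w_i,\w_j\rangle$, and that of any other distance is zero.

\medskip
\textbf{(b)} Let $\Phi$ be the matrix applied to each block, and let $\Phi_n$ be its $\beta$ columns for user $n$, with $\Phi_n=0$ for $n\notin\mathcal R$. Let $\mathcal M_i$ be the set of rows of $\Phi$ that output, in some block, a distance involving user $i$.

Suppose that row $m$ outputs $d_{ij}$ in block $h$. All other outputs of that block are other distances or zeros. Writing $\mathbf b^{(h)}_{n,ij}$ for the $h$-th block of $\mathbf b_{n,ij}$, we obtain
\[
\sum_n\Phi_n\mathbf b^{(h)}_{n,ij}(\mathbf x,\mathbf y)=-2\langle\mathbf x,\mathbf y\rangle\,\mathbf e_m .
\]
Fix $\mathbf y$ and regard both sides as linear maps of $\mathbf x$. This shows that
\[
\mathbf e_m\mathbf y^\top\in\sum_n\im\Phi_n\otimes V_{i,n}
\]
for all $m\in\mathcal M_i$ and $\mathbf y\in\F^L$. Comparing dimensions,
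\begin{equation}\label{eq:row}
|\mathcal M_i|\,L\le\beta\Big(L+\sum_{n\ne i}|\mathbf M_{i\to n}|\Big).
\end{equation}

Let row $m$ output $k_m$ distances in total. Then $k_m\le E/\beta$ and $\sum_mk_m=P$. Any $k_m$ distinct pairs involve at least $\sqrt{2k_m}\ge k_m\sqrt{2\beta/E}$ users. Hence
\[
\sum_i|\mathcal M_i|\ge P\sqrt{2\beta/E}=\sqrt{N(N-1)\,B\beta}.
\]
Averaging \eqref{eq:row} over $i$ proves (b).

\medskip
\textbf{(c)} Let every message have $s$ symbols, so that $\Ru=(N-1)s$. For a class $a$ and a user $n$, there is a space $W_{a,n}$ of dimension at most $s$ with $V_{i,n}=W_{a,n}$ for all $i\ne n$ in class $a$. Define
\[
\mathcal W=\sum_{a\in[\theta]}\ \sum_{n\in[N]}\im\Psi_n\otimes W_{a,n}.
\]
Then $\dim\mathcal W\le\theta NEs$.

Fix $i<j$, and let $\mathbf y$ be annihilated by $V_{j,i}$. Such vectors form a space of dimension at least $L-s$. For them $\mathbf b_{i,ij}(\cdot,\mathbf y)=0$, so \eqref{eq:dec} gives
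\[
-2\langle\mathbf x,\mathbf y\rangle\,\mathbf e_{ij}=\sum_{n\ne i}\Psi_n\mathbf b_{n,ij}(\mathbf x,\mathbf y).
\]
Thus $\mathbf e_{ij}\mathbf y^\top\in\mathcal W$. Different pairs occupy different rows of these $P\times L$ matrices, and therefore
\[
P(L-s)\le\theta NEs .
\]
It follows that $s\ge BL/(\theta N+B)$. By (a), $B\le N$, and (c) follows.
\end{proof}

\subsection{Comparison with \byz}
In \cite{byz}, the parameter $K$ is tuned to minimize the sum of the per-user load and the server load. Consider this sum when $T+A=\Theta(N)$, $J=\Theta(N)$ and $L=N^\kappa$ with $\frac32\le\kappa<3$.

For \byz\ the sum is $\Theta(N^3)$. By Theorem~\ref{thm:conv}(c), every linear scheme with a common encoder has
\[
\Ru+\Rd=\Omega\big(BL+N^3/B\big)=\Omega\big(N^{3/2}L^{1/2}\big).
\]
In \ours, take $B=\min\{J,N^2/L^{2/3}\}$. By Theorem~\ref{thm:all} and Remark~\ref{rem:agg}, the sum, including the responses and the aggregation, is $N^{1+o(1)}L^{2/3}$. Theorem~\ref{thm:conv}(b) shows that this exponent is optimal for linear schemes decoded symbol by symbol. For $L=N^2$, the three quantities are $N^3$, $N^{5/2}$ and $N^{7/3+o(1)}$.

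\section{Conclusion}
Inner products of separately shared vectors can occupy the same slots of a packed sharing. As a result, a one-shot scheme can serve $B$ pairwise distances with each response symbol at upload $B^{1/2+o(1)}L$, for every $B$ up to the limit $N-D-2A-2T$, when that limit is proportional to $N$. Schemes in which all users share linearly in the same way need upload of order $BL$.

The lower bounds leave one case open. A linear scheme that improves the exponent $1/2$ must use both polynomially more than $\sqrt B$ encoders and a block length polynomial in $B$, and we do not know whether such a scheme exists. We also have no matching bound for nonlinear schemes on all pairs. It remains open whether $\eta$ can be made a constant, which is tied to the existence of overlays with $K$ and $C$ both proportional to $S$.

\end{document}
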